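\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x^\star}
\DeclareMathOperator{\intr}{int}

\title{A Short Convergence Proof for Finite-Value Superiorization
in Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Nurminski's theorem that an
iteration with a finite sharp penalty has a limit point within $\epsilon$ of
the solution of a monotone variational inequality. One distance inequality
shows both that restarts cease and that all limit points are
$\epsilon$-solutions. No continuity or general convergence theory is used.
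The original statement needs a proviso on the starting point, and the lemma
that supplies its penalty constant needs a correction. Examples show that
neither can be omitted.
\end{abstract}

\section*{Introduction}

This paper concerns the variational inequality (VI) problem of finding
$\xs\in X$ such that
\begin{equation}\label{vi}
F(\xs)(x-\xs)\ge 0\quad\text{for all }x\in X;
\end{equation}
see \cite{FP} for background. In the spirit of superiorization \cite{CDH},
Nurminski \cite{N} treats $F$ as a perturbation, with fixed weight, of a
feasibility method. His algorithm steps against $F(x)+\lambda p$, where $p$
separates $x$ from $X$, and it restarts from $x^0$ whenever it leaves a ball
$2\rho B$. His main result \cite[Theorem~1]{N} says that if this penalized
operator is uniformly oriented toward $\xs$ outside $\xs+\epsilon B$, then the
iterates have a limit point in $\xs+\epsilon B$.

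The only proof of it that we have seen is the one in \cite{N}.\footnote{We
could not consult the later conference paper \cite{N17} on the same subject.
Our comments refer to the text of \cite{N} dated October 12, 2016, and we
claim no priority for the extension from one limit point to all of them.}
After dealing with restarts, it verifies the general convergence conditions of
\cite{N91}. For this it localizes around a hypothetical bad limit point by
upper semi-continuity, introduces exit times from the resulting neighborhood,
and bounds the sum of the steps before each exit from below. It then extracts
a second limit point with a smaller Lyapunov value. None of these steps is
needed here. We apply the usual expansion of a squared distance twice.
Applied at all points of $X$, it gives an invariant set, which stops the
restarts. Applied at $\xs$, it gives convergence.

The tools are classical. Summing that expansion, and trapping the iterates
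once they have come close, is the standard argument for subgradient methods;
see Shor \cite[Chapter~2]{S}, where restarts from $x^0$ also occur. A related
recurrence argument for exact penalties in stochastic optimization appears in
\cite{JP}. The midpoint comparison in Lemma~\ref{lem} is a quantitative form
of Minty's device \cite{Mi}. The use of an interior point in
Corollary~\ref{cor} is familiar from constrained subgradient methods, which go
back to Polyak \cite{P}. What we add is the invariant set, the reduction of
the theorem to these tools, and the following two corrections.

First, \cite{N} allows any $x^0\in\rho B$ and takes $\rho$ large, but the
lower bound on $\rho$ given there is insufficient. Read literally, the theorem
is false, because the algorithm may restart forever (Example~\ref{ex1}). It is
true for every $x^0\in\rho B$ if, in addition, $\rho$ is at least twice the
distance from the origin to $X$. We prove it under a weaker proviso, which is
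also necessary when $X$ is a point in the plane.

Second, orientation of the penalized operator is a hypothesis of the theorem,
and \cite[Lemma~1]{N} asserts that it holds for large $\lambda$. That lemma
uses the same number for the accuracy and for the sharpness of the penalty,
and in this form it fails (Example~\ref{ex2}). We prove it with a smaller,
explicit sharpness. If $X$ has an interior point, convergence for large
$\lambda$ holds with the original sharpness as well.

\section{Notations and preliminaries}

Let $E$ be a finite-dimensional Euclidean space with inner product $xy$ and
closed unit ball $B$. Let $X\subset E$ be nonempty, compact and convex, and
let $d(x,X)$ be the distance from $x$ to $X$. We fix a solution $\xs$ of
\eqref{vi}. As in \cite{N}, the operator $F:E\to E$ is assumed throughout to
have the following three properties.

\begin{definition}
$F$ is \emph{monotone} if $(F(x)-F(y))(x-y)\ge0$ for all $x,y\in E$.
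\end{definition}

\begin{definition}
$F$ is \emph{strongly oriented} toward $\xs$ on $X$ if for each $\epsilon>0$
there is $\gamma_\epsilon>0$ with $F(x)(x-\xs)\ge\gamma_\epsilon$ for all
$x\in X\setminus(\xs+\epsilon B)$.
\end{definition}

\begin{definition}
$F$ is \emph{long-range oriented} toward $X$ if there are $r,\kappa>0$ with
\begin{equation}\label{long}
F(x)(x-y)>\kappa\|x-y\|\quad\text{whenever }y\in X,\ d(x,X)\ge r.
\end{equation}
\end{definition}

The radius $\rho$ used by the algorithm is any number such that
\begin{equation}\label{rho}
X+rB\subset\rho B,\quad\text{that is,}\quad
\|y\|+r\le\rho\ \text{ for all }y\in X.
\end{equation}
The proof of \cite[Theorem~1]{N} writes $\bar\rho_F,\rho_F$ for $r,\rho$ and
imposes the stronger inclusion $X+\frac32rB\subset\rho B$.

Let $M>0$ bound $\|F\|$ on $2\rho B$. It is well known that monotonicity alone
provides such a bound. Indeed, if $V$ is the vertex set of a cube containing
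$(2\rho+1)B$, then for $x\in2\rho B$
\[
\|F(x)\|\le\max_{v\in V}F(x)(v-x)\le\max_{v\in V}F(v)(v-x),
\]
and the right side is bounded on $2\rho B$.

\section{Sharp penalty mapping}

We use the penalty of \cite{N}, defined here on all of $E$, and give its
sharpness a letter of its own.

\begin{definition}
For $\eta>0$, the \emph{sharp penalty} $P^\eta_X(x)$ is the set of all
$p\in B$, with $\|p\|=1$ if $x\notin X$, such that for every $y\in X$
\begin{equation}\label{pen}
p(x-y)\ge
\begin{cases}
0&\text{if }x\in X+\eta B,\\
\eta&\text{otherwise.}
\end{cases}
\end{equation}
For $\lambda>0$ the penalized operator is
$F_\lambda(x)=F(x)+\lambda P^\eta_X(x)$.
\end{definition}

The hypothesis of the main theorem is that, for some $\delta>0$,
\begin{equation}\label{ori}
f(x-\xs)\ge\delta\quad\text{for all }
x\in\rho B\setminus(\xs+\epsilon B),\ f\in F_\lambda(x).
\end{equation}
The next lemma shows that a finite penalty achieves this for any accuracy.

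\begin{lemma}\label{lem}
Let $\epsilon>0$ and $\gamma=\gamma_{\epsilon/4}$. If
$0<\eta\le\min\{\epsilon/2,\gamma/(3M)\}$ and
$\lambda\ge(\gamma+2\rho M)/\eta$, then \eqref{ori} holds with
$\delta=\gamma$.
\end{lemma}

\begin{proof}
Take $x$ and $f$ as in \eqref{ori}.

\textbf{Case A: $x\notin X+\eta B$.} By \eqref{pen},
$f(x-\xs)\ge-2\rho M+\lambda\eta\ge\gamma$.

\textbf{Case B: $x=y+e$ with $y\in X$, $\|e\|\le\eta$.} Put $u=(y-\xs)/2$.
The midpoint $z=\xs+u$ lies in $X$ and $\|u\|>(\epsilon-\eta)/2\ge\epsilon/4$,
so $F(z)u\ge\gamma$. Since $x-\xs=2u+e$ and $x-z=u+e$, \eqref{pen} and
monotonicity give
\begin{align*}
f(x-\xs)&\ge2F(x)(u+e)-F(x)e\\
&\ge2F(z)(u+e)-F(x)e\ge2\gamma-3M\eta\ge\gamma.\qedhere
\end{align*}
\end{proof}

\section{Convergence theory}

We need one inequality and one set. If $\|f\|\le C$,
$0<\theta\le\delta/C^2$ and $f(x-y)\ge\delta$, then
\begin{equation}\label{step}
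\|x-\theta f-y\|^2\le\|x-y\|^2-2\theta\delta+\theta^2C^2
\le\|x-y\|^2-\theta\delta.
\end{equation}
The set is the union of all balls that are centered in $X$ and contained in
$2\rho B$:
\[
Z=\{x:\ \|y\|+\|x-y\|\le2\rho\ \text{ for some }y\in X\}.
\]
Our proviso on the starting point is $x^0\in Z$. By \eqref{rho}, $Z$ always
contains $X+\rho B$, and in particular the origin. If $\rho\ge2d(0,X)$, then
$Z$ contains all of $\rho B$: take for $y$ the point of $X$ nearest to the
origin.

\section{Algorithms}

Given $x^0$ and step sizes with
\begin{equation}\label{theta}
\theta_k>0,\qquad\theta_k\to0,\qquad\sum_k\theta_k=\infty,
\end{equation}
the algorithm of \cite{N} is
\begin{equation}\label{alg}
x^{k+1}=
\begin{cases}
x^k-\theta_kf^k\ \text{ with any }f^k\in F_\lambda(x^k)
 &\text{if }\|x^k\|\le2\rho,\\
x^0\ \text{ (a restart)}&\text{otherwise.}
\end{cases}
\end{equation}
Theorem~1 of \cite{N} corresponds to the case $\eta=\epsilon$ below, and it
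asserts the conclusion for one limit point.

\begin{theorem}\label{thm}
Let $\epsilon,\eta,\lambda,\delta>0$ be such that \eqref{ori} holds, let the
step sizes satisfy \eqref{theta}, and let $x^0\in Z$. Then any sequence
\eqref{alg} has finitely many restarts and has a limit point in
$\xs+\epsilon B$. In fact all its limit points lie in $\xs+\epsilon B$.
\end{theorem}

\begin{proof}
Decrease $\delta$ so that $\delta\le\kappa r$. By \eqref{long} and
\eqref{pen},
\begin{equation}\label{far}
f(x-y)\ge\delta\quad\text{whenever }d(x,X)\ge r,\ y\in X,\ f\in F_\lambda(x).
\end{equation}
In view of \eqref{rho}, the inequality in \eqref{ori} therefore holds for all
$x\notin\xs+\epsilon B$. The number $C=M+\lambda$ bounds every $\|f^k\|$.
Consider only $k$ so large that $\theta_k\le\min\{\delta/C^2,\rho/C\}$ from
then on.

\emph{Restarts cease.} Let $x^k\in Z$, so that step $k$ is not a restart. We
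claim that $x^{k+1}\in Z$. If $d(x^k,X)\ge r$, this holds because, by
\eqref{far} and \eqref{step}, the step decreases the distance to every point
of $X$. Otherwise $\|x^k-y\|<r$ for some $y\in X$, and
\[
\|y\|+\|x^{k+1}-y\|\le\|y\|+r+\theta_kC\le2\rho.
\]
A restart leads to $x^0\in Z$, so it is never followed by another. From now on
let $k$ be past all restarts.

\emph{The iterates approach $\xs+\epsilon B$.} By \eqref{step}, a step from
outside this ball lowers $\|x^k-\xs\|^2$ by at least $\delta\theta_k$. As
$\sum\theta_k=\infty$, infinitely many iterates lie in the ball, and hence so
does a limit point. Moreover, a step from inside the ball has length at most
$C\theta_k$. So if $x^n$ is in the ball, induction gives
$\|x^k-\xs\|\le\epsilon+C\sup_{j\ge n}\theta_j$ for all $k\ge n$. Letting
$n\to\infty$ yields $\limsup_k\|x^k-\xs\|\le\epsilon$.
\end{proof}

The proviso $x^0\in Z$ served only to stop the restarts. Thus for an arbitrary
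$x^0$ the conclusion holds for every run with finitely many restarts.

The rest of this section is not needed for Theorem~\ref{thm}. It shows when
hypothesis \eqref{ori} can be dropped and why the two corrections are needed.

\begin{corollary}\label{cor}
Let $\epsilon>0$. Suppose either that $\eta$ is as in Lemma~\ref{lem}, or that
$\intr X\ne\emptyset$ and $\eta>0$ is arbitrary, for instance $\eta=\epsilon$.
Then there is a finite $\Lambda$ such that the conclusions of
Theorem~\ref{thm} hold for all $\lambda\ge\Lambda$, all $x^0\in Z$ and all
step sizes \eqref{theta}.
\end{corollary}

\begin{proof}
In the first case apply Lemma~\ref{lem}. In the second, let
$\gamma=\gamma_{\epsilon/4}$. Interior points are dense in $X$, so there is a
ball $z+sB\subset X$ with $s>0$ and
$\|z-\xs\|\le\min\{\epsilon/4,\gamma/(2M)\}$. Let
$\lambda\ge\Lambda=(\gamma/2+2\rho M)/s$. Take $x\in\rho B$ with
$\|x-z\|>\epsilon/2$ and $f=F(x)+\lambda p\in F_\lambda(x)$.

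If $x\in X$, then $\|x-\xs\|>\epsilon/4$, so
$f(x-z)\ge\gamma-M\|z-\xs\|\ge\gamma/2$. If $x\notin X$, then \eqref{pen} with
$y=z+sp$ gives $p(x-z)\ge s$, so $f(x-z)\ge\lambda s-2\rho M\ge\gamma/2$.
Hence \eqref{ori} holds with $z,\epsilon/2$ in place of $\xs,\epsilon$. The
proof of Theorem~\ref{thm} used nothing else about $\xs$ except that it lies
in $X$. So it applies, and all limit points lie in
$z+\frac\epsilon2B\subset\xs+\epsilon B$.
\end{proof}

\begin{example}[the proviso on $x^0$]\label{ex1}
Let $E=\R^2$, $X=\{\xs\}$ with $\|\xs\|<\rho$, and $F(x)=x-\xs$. Every $r>0$
is admissible in \eqref{long}, so we may assume $X+\frac32rB\subset\rho B$.
Also \eqref{ori} holds with $\delta=\epsilon^2$ for every $\lambda$. Take any
$x^0\in\rho B\setminus Z$, for instance $\rho=1$ and $\xs=-x^0=(0.9,0)$. We
construct, for all small $\eta=\epsilon$ and all large $\lambda$, a run with
no limit point in $\xs+\epsilon B$.

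Put $w_0=x^0-\xs$ and $R=\|w_0\|$, so that $\|\xs\|+R>2\rho$ and $\xs\neq0$.
Let the rotation by $\varphi\in(0,2\pi]$ turn $w_0$ into the direction of
$\xs$. For $n>4$, obtain $w_{j+1}$ by rotating $w_j$ through $\varphi/n$ and
multiplying by $q=\cos^2(\varphi/n)$. Since $q^n\to1$, we can fix $n$ with
\[
\|\xs+w_n\|=\|\xs\|+q^nR>2\rho.
\]
Let $\Gamma$ be the polygonal path through $\xs+w_0,\dots,\xs+w_n$. For $x$ on
its $j$th edge,
\[
(x-\xs)(w_{j+1}-w_j)\le w_{j+1}(w_{j+1}-w_j)
=q\bigl(q-\cos(\varphi/n)\bigr)\|w_j\|^2<0.
\]
So there is $c>0$ such that $v(x-\xs)\le-c$ whenever $x$ lies on an edge with
unit direction $v$. In particular $c\le\|x-\xs\|\le R$ on $\Gamma$.

Let $\eta=\epsilon\le c/2$ and $\lambda\ge2R+2R^2/c$. For such $x$ and $v$,
choose $s\in[\lambda-R,\lambda+R]$ with $\|sv+F(x)\|=\lambda$. The unit vector
$p=-(sv+F(x))/\lambda$ satisfies
\[
p(x-\xs)\ge\bigl((\lambda-R)c-R^2\bigr)/\lambda\ge c/2\ge\eta.
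\]
Thus $-sv\in F_\lambda(x)$, and the algorithm can move along $\Gamma$. On the
$m$th pass let it cross each edge in $m$ equal steps until it leaves $2\rho B$,
and put $\theta_k=1/m$ at the restart. Then $\theta_k\to0$. Each pass has
length at least $\rho$ and so adds at least $\rho/(\lambda+R)$ to
$\sum\theta_k$. Hence \eqref{theta} holds, yet $\|x^k-\xs\|\ge2\epsilon$ for
all $k$.
\end{example}

\begin{example}[sharpness equal to accuracy]\label{ex2}
Let $E=\R^3$, $X=[-1,1]\times\{0\}\times\{0\}$ and
\[
F(x)=(x_1-2x_2,\ 2x_1+x_2-1,\ x_3).
\]
Then $(F(x)-F(y))(x-y)=\|x-y\|^2$, and on $X$ we have $F(x)x=\|x\|^2$ and
$\|F(x)\|<4$. So the standing assumptions hold with $\xs=0$, $r=5$, $\kappa=1$
and $\rho=9$, and $X+\frac32rB\subset\rho B$.

Let $\eta=\epsilon<2/5$ and $\lambda\ge1$, and put $a=1-5\epsilon/2$ and
$b=\sqrt{\lambda^2-a^2}$. Consider $x=(\epsilon,\epsilon/2,t)$ with
$|t|\le\epsilon/2$. Let $\sigma=1$ if $t\ge0$ and $\sigma=-1$ otherwise. Then
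$0<d(x,X)\le\epsilon$, $F(x)=(0,-a,t)$, and
$(0,a,\sigma b)/\lambda\in P_X^\epsilon(x)$. Hence
\[
f=(0,0,t+\sigma b)\in F_\lambda(x).
\]
At $t=0$ we get $f(x-\xs)=0$ although $\|x-\xs\|>\epsilon$, contrary to
\cite[Lemma~1]{N}.

Convergence fails too. Start from $x^0=(\epsilon,\epsilon/2,0)\in Z$, use
these vectors $f$, and take any step sizes \eqref{theta} with
$\theta_k\le\epsilon/(4\lambda)$. Each step changes only $t$, by at most
$\epsilon/2$ in the direction $-\sigma$, so $|t|\le\epsilon/2$ persists.
Therefore $\|x^k-\xs\|\ge\sqrt5\,\epsilon/2>\epsilon$ for all $k$.
\end{example}

\section*{Conclusions}

Approximate convergence of the sharp penalty iteration follows from
inequality \eqref{step} and the invariance of $Z$. Apart from bounding $F$,
monotonicity is needed only to produce a finite penalty constant, which
Lemma~\ref{lem} gives explicitly. In using the method one should restart from
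a point of $Z$, such as the origin. When $X$ has no interior, as happens with
equality constraints, the sharpness of the penalty should be chosen separately
from the desired accuracy.

\begin{thebibliography}{9}

\bibitem{FP}
Facchinei, F.; Pang, J.-S.: Finite-Dimensional Variational Inequalities and
Complementarity Problems. Springer (2003)

\bibitem{CDH}
Censor, Y.; Davidi, R.; Herman, G.T.: Perturbation Resilience and
Superiorization of Iterative Algorithms. Inverse Problems, 26, 065008 (2010)

\bibitem{N}
Nurminski, E.A.: Finite-Value Superiorization for Variational Inequality
Problems. arXiv:1611.09697 (2016)

\bibitem{N17}
Nurminski, E.A.: Sharp Penalty Mappings for Variational Inequality Problems.
In Learning and Intelligent Optimization (LION 11), Lecture Notes in Computer
Science. Springer (2017)

\bibitem{N91}
Nurminski, E.A.: Numerical Methods of Convex Optimization (in Russian).
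Moscow: Nauka (1991)

\bibitem{S}
Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer
(1985)

\bibitem{JP}
Jastrz\c{e}bski, B.K.; Pytlak, R.: Exact Penalty Method for Variationally
Coherent Stochastic Programming Problems. arXiv:2603.25815 (2026)

\bibitem{Mi}
Minty, G.J.: Monotone (Nonlinear) Operators in Hilbert Space. Duke Math. J.,
29, 341--346 (1962)

\bibitem{P}
Polyak, B.T.: A General Method for Solving Extremal Problems. Dokl. Akad.
Nauk SSSR, 174(1), 33--36 (1967)

\end{thebibliography}

\end{document}
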